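# Krivine and Dvoretzky Type Theorems for Proper Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

A proper loss on $n$ classes is determined by a convex set, its superprediction set. Grouping the classes into $k$ superclasses, with budgets on any classes left over, amounts to taking a section of this set. We show that certain classical losses must occur as sections, to any fixed accuracy on any fixed bounded range.

Every strictly proper loss has a section, with $k$ of order $\log n/(\log\log n)^4$, that is an $\ell_p$ loss for some $p\le1$, where $p=0$ is the boosting loss. The exponent cannot be prescribed, and may be so negative that the section is almost a constant loss. Every bounded, strongly proper loss has a section, with $k$ of order $\log n$, that is the log loss. Every permutation-symmetric loss obeying polynomial bounds on its size, continuity and strictness has a section, with $k$ of order $n/\log^2n$, that is the boosting loss. No $\ell_p$ loss with $-\infty<p<0$ occurs in all such losses.

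**Keywords:** proper losses, superprediction sets, concave gauges, inverse losses, power means, boosting loss, log loss, Krivine's theorem, Dvoretzky's theorem.

## 1. Introduction

Choosing a loss function is part of stating a learning problem, and with many classes the choice is vast. Binary proper losses are all mixtures of cost-sensitive misclassification losses, but multiclass losses have no comparably small generating family (Kleinberg et al., 2023). It is natural to ask whether losses on many classes have any structure in common.

Williamson (2014) proposed deriving a loss from its superprediction set, and showed that Bayes risks then behave like concave counterparts of norms. His examples include a family of $\ell_p$ losses, closed under inversion, and the boosting loss, which is its own inverse. He asked what can be gained from the connection with norms, and whether the self-inverse loss has a special significance.

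For norms, two theorems describe what all high-dimensional spaces share. By Krivine (1976), every long basis has blocks that nearly span some $\ell_p^k$. By Dvoretzky (1961), every high-dimensional unit ball has a section close to the self-dual Euclidean ball. This paper proves theorems of both kinds for losses. They are summarised in Figure 1.

> - Every strictly proper loss contains some $\ell_p$ loss, $p\le1$, using only class weights and budgets (Theorem 4, Corollary 5). No interval of exponents can be omitted.
> - Every $[0,1]$-valued $\mu$-strongly proper loss contains the log loss on order $\mu\log n$ classes (Theorem 7). It therefore contains the boosting loss and each $\ell_p$ loss with finite $p$.
> - The finite exponents $p$ contained in every large, well-conditioned, symmetric loss are exactly those in $[0,1]$. The boundary case is the boosting loss (Corollary 13).

*Figure 1: Main results. "Contains" refers to approximation on a bounded range (Definition 2).*

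The convex geometry of losses has been developed further by Williamson and Cranko (2023) and Cabrera Pacheco and Williamson (2023). The same sets appear in the study of concave gauges, antinorms and pseudo-cones (Barbara and Crouzeix, 1994; Protasov, 2022; Schneider, 2023). We know of no earlier theorem on their unavoidable sections. The norm results do not simply transfer, because setting one coordinate to zero can make a concave gauge vanish. Indeed the literal translation of Krivine's theorem is false (Appendix A).

Several of our tools come from elsewhere. Finding sections by concentration of measure is the method of Milman (1971), which Amir and Milman (1985) applied to Krivine's theorem. Geometric sequences of weights that are almost invariant under a shift appear in the proof by Lemberg (1981). That auxiliary noise can turn inequalities between power means into dominance relations is known from Aubrun and Nechita (2008) and Mu et al. (2024); Lemma 6 is a version localised at a single exponent. The link between exponential tails and the softmax underlies the logit model (McFadden, 1974) and the work of Ruzmaikina and Aizenman (2005).

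Section 2 fixes notation, and §3 defines sections and the width of a loss. Sections 4, 5 and 6 treat general, bounded and symmetric losses in turn, and §7 concludes. Appendix A gives examples that delimit Theorem 4. The longer proofs are in Appendix B.

## 2. Preliminaries

A *superprediction set* is a nonempty closed convex set $S\subseteq\mathbb R^n_+$ with $S+\mathbb R^n_+\subseteq S$. Its *Bayes risk* is
$$\underline L(\pi):=\inf_{x\in S}\langle\pi,x\rangle,\qquad \pi\in\mathbb R^n_+ .$$
This function is concave, nondecreasing, continuous and 1-homogeneous. A minimiser $x$ is *optimal* for $\pi$, and a selection of optimal points is a proper loss. We identify a loss with its set. The *inverse loss* has the set $S^\diamond:=\{\pi:\underline L(\pi)\ge1\}$. With $\Delta^n$ the probability simplex, put
$$\Phi(x):=\min_{\pi\in\Delta^n}\big(\langle\pi,x\rangle-\underline L(\pi)\big).\tag{1}$$
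Then $\Phi$ is concave and nondecreasing, $\Phi(x+\lambda\mathbf 1)=\Phi(x)+\lambda$, and $S=\{\Phi\ge0\}$.

The *power mean* of $t\in(0,\infty)^k$ is $M_p(t):=(\frac1k\sum_jt_j^p)^{1/p}$, with $M_0$ the geometric mean and $M_{-\infty}$ the minimum. It extends continuously to $\mathbb R^k_+$. For $p\in[-\infty,1]$ let
$$S_p^k:=\{t\in\mathbb R^k_+:M_p(t)\ge1\}.$$
Up to dilation, this is Williamson's $\ell_p$ loss for $p\neq0$, and the boosting (Cobb–Douglas) loss for $p=0$. Its Bayes risk is $kM_q$ with $q=p/(p-1)$. The set $S^k_{-\infty}$ is a translated orthant, which corresponds to a constant loss. The log loss has the set $\{\Lambda\ge0\}$, where
$$\Lambda(t):=-\log\textstyle\sum_je^{-t_j}.$$

Write $K_p(u):=\log M_p(e^u)$, where functions act on vectors componentwise. For $u\in[-R,R]^k$ and finite $p,p'$,
$$|K_p(u)-K_{p'}(u)|\le R^2|p-p'|/2.\tag{2}$$
This holds because $K_p(u)=\int_0^1\chi'(\theta p)\,d\theta$, where $\chi$ is a cumulant generating function with $0\le\chi''\le R^2$. Also
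$$K_p(u)\ge\max u-\tfrac{\log k}{p}\ \ (p>0),\qquad K_p(u)\le\min u+\tfrac{\log k}{|p|}\ \ (p<0).\tag{3}$$

For random variables, $X\preceq Y$ means $\mathbb P(X>v)\le\mathbb P(Y>v)$ for all $v$. We use two concentration inequalities. If $Z$ has $n$ independent coordinates and $\mathbb P(Z\in A)\ge1/2$, then (Talagrand, 1995, §2.1)
$$\mathbb P(Z\text{ differs from every point of }A\text{ in more than }a\text{ coordinates})\le2e^{-a^2/n}.\tag{4}$$
A sum of independent variables taking values in intervals of lengths $\pi_i$ exceeds its mean by more than $\alpha$ with probability at most $\exp(-2\alpha^2/\|\pi\|_2^2)$ (Hoeffding, 1963).

Throughout, $\varepsilon\in(0,1/2]$ and $k\ge2$.

## 3. Sections and Width

**Definition 1** *Let $B_1,\dots,B_k\subseteq[n]$ be disjoint nonempty* blocks*, and call the set $B_0$ of remaining classes the* anchor*. Given offsets $c_i\in\mathbb R$ and slopes $\beta_i>0$, define $x(t)\in\mathbb R^n$ for $t\in\mathbb R^k$ by*
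$$x(t)_i:=c_i+\beta_it_j\quad(i\in B_j,\ j\ge1),\qquad x(t)_i:=c_i\quad(i\in B_0).$$
*The set $S':=\{t:x(t)\in S\}$ is a* section *of $S$. It is a* scaled section *if $c_i=0$ on all blocks.*

A section describes a decision problem with $k$ superclasses. The permitted actions are those $x\in S$ that meet the budgets $x_i\le c_i$ on the anchor, as in a Neyman–Pearson problem. The loss on superclass $j$ is the worst normalised loss among its members, $\max_{i\in B_j}(x_i-c_i)/\beta_i$.

**Definition 2** *The set $S$* $\varepsilon$-contains $S_p^k$ *if it has a section $S'$ such that, for all positive $t$ with $\max t/\min t\le1/\varepsilon$,*
$$M_p(t)\ge e^{\varepsilon}\Rightarrow t\in S',\qquad M_p(t)\le e^{-\varepsilon}\Rightarrow t\notin S'.\tag{5}$$
*It* $\varepsilon$-contains the $k$-class log loss *if it has a section $S'$ such that, whenever $\max t-\min t\le1/\varepsilon$, we have $t\in S'$ if $\Lambda(t)\ge\varepsilon$ and $t\notin S'$ if $\Lambda(t)\le-\varepsilon$.*

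Since sections are upper sets, it suffices to check these conditions at $M_p(t)=e^{\pm\varepsilon}$ and $\Lambda(t)=\pm\varepsilon$.

With free offsets the exponent $-\infty$ occurs trivially, since any superprediction set looks like an orthant from far away. A theorem that does not specify the exponent should therefore use scaled sections. It also needs a notion of how many classes matter.

The *width* of $S$ is the largest $w$ such that, for some $\pi$ and some $x$ optimal for $\pi$, there are $w$ contributions $\pi_ix_i$ that are positive and within a factor 2 of each other.

**Proposition 3** *Suppose $\underline L(e_i+e_j)>0$ for all $i\ne j$, as holds for every strictly proper loss on $\Delta^n$. Then $S$ and $S^\diamond$ have width at least $n-1$.*

**Proof** Let $\delta:=\min_{i\neq j}\underline L(e_i+e_j)/(2n)$ and $L_\delta(\pi):=\underline L(\pi)+\delta\|\pi\|_1$. The ratio $L_\delta/M_0$ tends to infinity at the boundary of $\Delta^n$, so it has an interior minimiser $\pi$, with value $\lambda$.

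Let $x$ be optimal for $\pi$. Then $\langle x+\delta\mathbf 1,\pi'\rangle\ge\lambda M_0(\pi')$ for all positive $\pi'$, with equality at $\pi$. Comparing gradients gives $\pi_i(x_i+\delta)=L_\delta(\pi)/n$ for all $i$.

Let $j$ index a largest entry of $\pi$. For $i\ne j$ we have $\underline L(\pi)\ge\pi_i\underline L(e_i+e_j)\ge2n\delta\pi_i$. Hence $\pi_ix_i$ lies between $L_\delta(\pi)/(2n)$ and $L_\delta(\pi)/n$. Finally, $\pi/\underline L(\pi)\in S^\diamond$ is optimal for $x$, and this pair has proportional contributions. ■

## 4. $\ell_p$ Losses inside General Losses

**Theorem 4** *For each $\varepsilon$ there is a constant $C$ such that every superprediction set of width at least $\exp(Ck\log^4k)$ $\varepsilon$-contains $S_p^k$, through a scaled section, for some $p\le1$.*

No symmetry, smoothness or boundedness is assumed. Applying the theorem to $S$ and to $S^\diamond$ gives the following.

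**Corollary 5** *For each $\varepsilon$ there is a constant $C$ with the following property. Let $S$ be a strictly proper loss on $n\ge16$ classes, and let $k\le\log n/(C(\log\log n)^4)$. Then $S$ $\varepsilon$-contains some $S^k_p$, $p\le1$, through a scaled section.*

*Moreover, there are disjointly supported $\nu_0,\dots,\nu_k\in\mathbb R^n_+$ such that*
$$S'=\{t:\underline L(\nu_0+t_1\nu_1+\dots+t_k\nu_k)\ge1\}$$
*satisfies (5) for some, possibly different, $p\le1$.*

Thus, against a suitable background population, the Bayes risk trades off $k$ subpopulations according to a power mean.

The proof gives each class a random weight $e^W$, a random *sector* $\sigma$ and a random superclass $J$. Within sector $s$, shifting the log-weights by $u_J$ has almost the same effect on their distribution as shifting them all by $K_{p_s}(u)$. The next lemma makes this precise.

**Lemma 6** *Fix $\varepsilon$, $k$ and $R\ge1$. There are an integer $m$, real numbers $p_{-m},\dots,p_m$, and a random pair $(\sigma,W)\in\{-m,\dots,m\}\times\mathbb R$ with the following properties. Put $r:=2m+1$ and $\delta:=\varepsilon/(5r)$. Let $J$ be uniform on $[k]$ and independent of $(\sigma,W)$, and define*
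$$V_s:=W+\varepsilon1[\sigma\le s],\qquad V_{s,u}:=W+\varepsilon1[\sigma<s]+u_J1[\sigma=s].$$
*Then for every sector $s$ and every $u\in[-R,R]^k$:*

*(a) if $K_{p_s}(u)\ge2\varepsilon$, then $V_s\preceq V_{s,u}+\delta$;*

*(b) if $K_{p_s}(u)\le-2\varepsilon$, then $V_{s,u}\preceq V_{s-1}+\delta$.*

*Moreover $r\le C\log k$, $|W|\le C\log^2k$ and $\mathbb P(\sigma=s)\ge\exp(-C\log^3k)$, with $C=C(\varepsilon,R)$.*

Shifting every sector by $\varepsilon$ raises the logarithm of the gauge of $S$ by $\varepsilon$, so some single sector has a definite effect. That sector supplies the blocks.

The obstacle is that the gauge need not be concentrated, since a few classes may determine its value. We move such classes to the anchor. The width bounds the total gain from doing so, and a pigeonhole argument finds a stage at which moving more classes changes little.

For a particular loss, Theorem 4 may return a very negative exponent, and hence an almost constant loss. The next two sections allow offsets and obtain prescribed sections.

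## 5. Log Loss inside Bounded Losses

Following Agarwal (2014), up to normalisation, call a proper loss $\ell$ *$\mu$-strongly proper* if
$$\langle\pi,\ell(\pi')\rangle-\underline L(\pi)\ge\mu\|\pi-\pi'\|_2^2\qquad\text{for all }\pi,\pi'\in\Delta^n.$$
The Brier loss scaled to $[0,1]$ has $\mu=1/2$. Its average with any $[0,1]$-valued proper loss, however asymmetric, has $\mu\ge1/4$.

**Theorem 7** *For each $\varepsilon$ there is a constant $C$ with the following property. Let $\ell\colon\Delta^n\to[0,1]^n$ be $\mu$-strongly proper, let $k\le\mu\log n/C$, and put $\kappa:=\frac12\log n$. There is a section with empty anchor and all slopes $1/\kappa$ such that*
$$|\kappa\Phi(x(t))-\Lambda(t)|<\varepsilon\qquad\text{whenever }\max t-\min t\le1/\varepsilon.\tag{6}$$
*In particular, $\ell$ $\varepsilon$-contains the $k$-class log loss.*

In terms of Bayes risks, maximising such an entropy over the classes within each superclass produces the Shannon entropy $\underline L_{\log}$.

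**Corollary 8** *Let $\ell$ be as in Theorem 7, with $\mu\log n\ge C(k,\varepsilon)$. There are a partition $B_1,\dots,B_k$ of $[n]$ and $c\in\mathbb R^n$ such that, for all $\rho\in\Delta^k$ with $\min\rho\ge\varepsilon$,*
$$\Big|\kappa\max\big\{\underline L(\pi)-\langle c,\pi\rangle:\pi\in\Delta^n,\ \pi(B_j)=\rho_j\ \forall j\big\}-\underline L_{\log}(\rho)\Big|\le\varepsilon.$$

**Proof** Apply Theorem 7 with $\varepsilon':=\varepsilon/(3+\log k)$. By conjugate duality, the two quantities being compared are the infima over $t$ of the convex functions $\langle\rho,t\rangle-\kappa\Phi(x(t))$ and $\langle\rho,t\rangle-\Lambda(t)$.

The second function equals $\log k$ at $0$ and is at least $\varepsilon(\max t-\min t)$. By (6), both functions are therefore larger on $\{\max t-\min t=1/\varepsilon'\}$ than at $0$. Both infima can thus be restricted to the range where (6) holds. ■

Once the log loss or the boosting loss is present, other losses follow.

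**Proposition 9** *For each $\varepsilon$ and $p\in(-\infty,1]$ there are $A\in\mathbb N$ and $\varepsilon'>0$, independent of $k$, such that $S$ $\varepsilon$-contains $S_p^k$ in either of these cases:*

*(a) $S$ $\varepsilon'$-contains the $Ak$-class log loss;*

*(b) $p\ge0$ and $S$ $\varepsilon'$-contains $S_0^{Ak}$.*

**Corollary 10** *Let $p\in(-\infty,1]$. Every $[0,1]$-valued $\mu$-strongly proper loss on $n$ classes $\varepsilon$-contains $S_p^k$ for $k\le\mu\log n/C(\varepsilon,p)$.*

## 6. The Boosting Loss inside Symmetric Losses

For unbounded losses the conclusion of Corollary 10 can fail. We now determine which exponents survive when $S$ is *symmetric*, meaning invariant under permutations of the classes.

For $b\ge\log_2n$, call $S$ *$b$-conditioned* if the following hold for all $\pi,\pi'\in\Delta^n$:

- $\underline L(\pi)\le2^b$;
- $|\underline L(\pi)-\underline L(\pi')|\le2^b\|\pi-\pi'\|_1^{1/b}$;
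- $\underline L(\frac{\pi+\pi'}2)\ge\frac12(\underline L(\pi)+\underline L(\pi'))+2^{-b}$ whenever $\pi$ and $\pi'$ have disjoint supports.

The log, Brier and spherical losses are $O(\log n)$-conditioned. So is $S^n_p$ for fixed $p\in(-\infty,0)$. Its Bayes risk $n^{1-1/q}(\sum_i\pi_i^q)^{1/q}$, with $q\in(0,1)$, is at most 1 and is $q$-Hölder with a constant polynomial in $n$. Its gap on disjoint supports is at least $n^{1-1/q}(2^{1/q}-2)/2$.

**Theorem 11** *For each $\varepsilon$ there is a constant $C$ such that every symmetric $b$-conditioned loss on $n$ classes $\varepsilon$-contains the boosting loss $S_0^k$ for $k\le n/(Cb^2)$.*

**Proposition 12** *If $-\infty<p'<p<0$, there is $\varepsilon>0$ such that no $S^n_p$ $\varepsilon$-contains $S^3_{p'}$.*

Call an exponent $p\in(-\infty,1]$ *unavoidable* if, for all $k$, $\varepsilon$ and $a\ge2$, every symmetric $(a\log n)$-conditioned loss on sufficiently many classes $\varepsilon$-contains $S_p^k$. Theorem 11 and Propositions 9 and 12 combine to give the following.

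**Corollary 13** *The unavoidable exponents are exactly those in $[0,1]$.*

In this class of losses, the self-inverse loss therefore has a role like that of the self-dual norm in Dvoretzky's theorem. It occurs in every large member of the class, and the other unavoidable exponents are obtained from it.

## 7. Conclusions

The analogy between losses and norms extends to their high-dimensional structure. The $\ell_p$ losses, with the boosting loss filling the gap at $p=0$, play the part of the $\ell_p$ norms in Krivine's theorem. The part of the Euclidean norm is played by the log loss among bounded strongly proper losses, and by the boosting loss among well-conditioned symmetric ones.

All the approximations hold on bounded ranges, and a section may capture only a small part of the original risk. We do not know whether the logarithmic sizes in Corollary 5 and Theorem 7 can be replaced by powers of $n$. Nor do we know whether every large $O(\log n)$-conditioned loss contains the boosting loss when symmetry is dropped.

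## References

S. Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. *Journal of Machine Learning Research*, 15:1653–1674, 2014.

D. Amir and V. D. Milman. A quantitative finite-dimensional Krivine theorem. *Israel Journal of Mathematics*, 50:1–12, 1985.

G. Aubrun and I. Nechita. Catalytic majorization and $\ell_p$ norms. *Communications in Mathematical Physics*, 278:133–144, 2008.

A. Barbara and J.-P. Crouzeix. Concave gauge functions and applications. *Mathematical Methods of Operations Research*, 40:43–74, 1994.

A. J. Cabrera Pacheco and R. C. Williamson. The geometry of mixability. arXiv:2302.11905, 2023.

A. Dvoretzky. Some results on convex bodies and Banach spaces. In *Proceedings of the International Symposium on Linear Spaces*, pages 123–160, 1961.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

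R. Kleinberg, R. Paes Leme, J. Schneider, and Y. Teng. U-calibration: Forecasting for an unknown agent. In *Conference on Learning Theory*, 2023.

J.-L. Krivine. Sous-espaces de dimension finie des espaces de Banach réticulés. *Annals of Mathematics*, 104:1–29, 1976.

H. Lemberg. Nouvelle démonstration d'un théorème de J. L. Krivine sur la finie représentation de $\ell_p$ dans un espace de Banach. *Israel Journal of Mathematics*, 39:341–348, 1981.

D. McFadden. Conditional logit analysis of qualitative choice behavior. In *Frontiers in Econometrics*, pages 105–142. Academic Press, 1974.

V. D. Milman. A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies. *Functional Analysis and Its Applications*, 5:288–295, 1971.

X. Mu, L. Pomatto, P. Strack, and O. Tamuz. Monotone additive statistics. *Econometrica*, 92:995–1031, 2024.

V. Yu. Protasov. Antinorms on cones: duality and applications. *Linear and Multilinear Algebra*, 70, 2022.

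A. Ruzmaikina and M. Aizenman. Characterization of invariant measures at the leading edge for competing particle systems. *Annals of Probability*, 33:82–113, 2005.

R. Schneider. Pseudo-cones. arXiv:2305.00452, 2023.

M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81:73–205, 1995.

R. C. Williamson. The geometry of losses. In *Conference on Learning Theory*, JMLR W&CP 35, 2014.

R. C. Williamson and Z. Cranko. The geometry and calculus of losses. *Journal of Machine Learning Research*, 24, 2023.

## Appendix A. Three Examples

The gauge of a scaled section is $\gamma(t):=\sup\{\lambda>0:t/\lambda\in S'\}$. Suppose a sequence of scaled sections satisfies (5) with $\varepsilon\to0$ and with exponents tending to $p'\in[-\infty,1]$. Then the gauges converge to $M_{p'}$ on $(0,\infty)^k$.

**Width cannot be replaced by the number of classes.** Let $S=\{x:\prod_ix_i^{4^{-i}}\ge1\}$ and $k=2$. The gauge of a scaled section is a multiple of $t_1^\theta t_2^{1-\theta}$ with $\theta\notin(1/4,3/4)$. No limit of such gauges is symmetric.

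**No interval of exponents can be omitted.** The scaled sections of $S_p^n$ have multiples of weighted $p$-means as gauges. A limit of these equals $M_{p'}$ only if $p'=p$.

**The anchor is necessary.** Let $S=\{x:M_1(x)M_{-\infty}(x)\ge1\}$. This set is convex, and it has width $n$ because $\mathbf 1$ is optimal for the uniform prior. Take $k=3$ and $c=0$, as a literal translation of Krivine's theorem would require. A limit of gauges would give
$$\langle\theta,t\rangle\min_ja_jt_j=M_{p'}(t)^2,$$
where $\theta\in\Delta^3$, all $a_j\in[1,\infty]$, and $a_1=1$ after relabelling.

At $t=(1-h,1,1)$ the left side is $(1-\theta_1h)(1-h)$. For finite $p'$ the right side is $1-2h/3+o(h)$, which is impossible. So $p'=-\infty$ and $\theta_1=1$. But then at $t=(2,1,1)$ the left side is at least 2 and the right side is 1.

## Appendix B. Proofs

**Proof (Lemma 6)** Set
$$\eta:=\frac{\varepsilon}{2R^2},\qquad m:=\Big\lceil\frac{\log k}{\varepsilon\eta}\Big\rceil+6,\qquad p_s:=\eta s,\qquad D:=2R(m+2)+\frac1\eta\log\frac{2R}{\delta}.$$
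Let $I_s:=[(s-3)D,(s+3)D]$. Give $(\sigma,W)$ the joint density
$$g_s(w):=Z^{-1}\exp\Big(-\frac{\eta w^2}{2D}-\eta|w-sD|\Big)1[w\in I_s],$$
where $Z$ normalises. Since $m$ and $D$ are $O(\log k)$, the stated bounds on $r$, $W$ and $\mathbb P(\sigma=s)$ follow. Almost everywhere on $I_s$,
$$p_s-4\eta\le-(\log g_s)'\le p_s+4\eta.\tag{7}$$

Fix $s$, $u$ and a threshold $v$. Define
$$\varphi(a):=\mathbb P(\sigma=s,\ W+a>v),\qquad\bar\varphi:=\tfrac1k\textstyle\sum_j\varphi(u_j).$$
The variables $V_{s-1}$, $V_s$ and $V_{s,u}$ agree outside sector $s$. Hence
$$\mathbb P(V_{s,u}>v)-\mathbb P(V_s>v)=\bar\varphi-\varphi(\varepsilon),\qquad \mathbb P(V_{s,u}>v)-\mathbb P(V_{s-1}>v)=\bar\varphi-\varphi(0).\tag{8}$$
If $[v-R,v+R]$ misses $I_s$, both differences vanish. In Cases 1–3 we show that $\bar\varphi\ge\varphi(\varepsilon)$ under the hypothesis of (a), and $\bar\varphi\le\varphi(0)$ under that of (b). Only Case 4 uses the shift $\delta$.

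*Case 1: $[v-R,v+R]\subseteq I_s$.* Here $\varphi'(a)=g_s(v-a)$ on $[-R,R]$. By (7), $\varphi$ is a convex function of $\int_0^ae^{(p_s-4\eta)y}dy$ and a concave function of $\int_0^ae^{(p_s+4\eta)y}dy$. Jensen's inequality gives
$$\varphi(K_{p_s-4\eta}(u))\le\bar\varphi\le\varphi(K_{p_s+4\eta}(u)).$$
By (2), both arguments are within $\varepsilon$ of $K_{p_s}(u)$. Both claims follow.

*Case 2: $v$ is within $R$ of the upper end of $I_s$, and $s\ge m-2$.* Then $p_s-4\eta\ge(\log k)/\varepsilon$. By (7), $g_s(w-\varepsilon)\ge kg_s(w)$ for $w\ge v-\varepsilon$, so $\varphi(2\varepsilon)\ge k\varphi(\varepsilon)$. In (a) we have $\max u\ge2\varepsilon$, so $\bar\varphi\ge\varphi(2\varepsilon)/k\ge\varphi(\varepsilon)$. In (b), (3) gives $\max u\le0$, so $\bar\varphi\le\varphi(0)$.

*Case 3: $v$ is within $R$ of the lower end of $I_s$, and $s\le-m+2$.* Then $p_s+4\eta\le-(\log k)/\varepsilon$. In (a), (3) gives $\min u\ge\varepsilon$, so $\bar\varphi\ge\varphi(\varepsilon)$. For (b), let $\varphi^c:=\mathbb P(\sigma=s)-\varphi$. By (7), $g_s(w+\varepsilon)\ge kg_s(w)$ for $w\le v$, so $\varphi^c(-\varepsilon)\ge k\varphi^c(0)$. Since $\min u\le-\varepsilon$, the average of the $\varphi^c(u_j)$ is at least $\varphi^c(0)$. That is, $\bar\varphi\le\varphi(0)$.

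*Case 4: $v$ is within $R$ of an endpoint $s'D$ of $I_s$, where $s'=s\pm3$ and $|s'|\le m$.* Let $G$ be the supremum of $g_s$ within distance $2R$ of $s'D$. Both differences in (8) are at most $2RG$ in absolute value.

Within distance $3R$ of $s'D$, the quadratic term in the exponent has slope at most $\eta(m+1)$ in absolute value. So on that interval
$$g_{s'}\ge G\exp\big(\eta(3D-5R(m+2))\big)\ge2RG/\delta.$$
Sector $s'$ therefore gives each of $V_{s,u}$ and $V_{s-1}$ probability at least $2RG$ of lying in $(v-\delta,v]$. It follows that $\mathbb P(V_{s,u}+\delta>v)\ge\mathbb P(V_s>v)$ and $\mathbb P(V_{s-1}+\delta>v)\ge\mathbb P(V_{s,u}>v)$. ■

**Proof (Theorem 4)** We prove (5) with $e^{\pm9\varepsilon}$ in place of $e^{\pm\varepsilon}$, which suffices.

*Step 1: normalisation.* Take $\pi$, $x$ and a set of classes witnessing the width. Put every other class $i$ in the anchor with $c_i=x_i$, and rescale each remaining coordinate by $x_i$. Writing $n$ for the width, we may now assume
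$$\mathbf 1\in S\subseteq\{y:\langle\omega,y\rangle\ge1\}$$
for some $\omega\in\Delta^n$ with all $\omega_i\le2/n$.

Define $F(z):=\sup\{\lambda:e^{z-\lambda\mathbf 1}\in S\}$. It is nondecreasing, satisfies $F(z+\lambda\mathbf 1)=F(z)+\lambda$, and obeys
$$\min z\le F(z)\le\log\langle\omega,e^z\rangle.\tag{9}$$
Also $e^{z-\lambda\mathbf 1}\in S$ if and only if $F(z)\ge\lambda$.

Apply Lemma 6 with $R:=2+\log(1/\varepsilon)$. Let $H=O(\log^2k)$ bound all $|V_s|$ and $|V_{s,u}|$. Draw independent copies $(\sigma_i,W_i,J_i)$ for $i\in[n]$, and let $\mathbf V_s,\mathbf V_{s,u}\in[-H,H]^n$ be the resulting vectors. Let $\mathcal G:=(\varepsilon\mathbb Z)^k\cap[-R,R]^k$ and $N:=|\mathcal G|=e^{O(k)}$.

*Step 2: raising a few classes.* For $\tau\ge H$, let $z^{U,\tau}$ be $z$ with its coordinates in $U$ replaced by $\tau$. Put
$$F_{a,\tau}(z):=\max_{|U|\le a}F(z^{U,\tau}).$$
This is nondecreasing in $a$, $\tau$ and $z$, and $F_{a,\tau}(z+\delta\mathbf 1)\le F_{a,\tau}(z)+\delta$. If $z,z'\in[-H,H]^n$ differ in at most $a'$ coordinates, then raising those coordinates too shows that
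$$F_{a+a',\tau}(z')\ge F_{a,\tau}(z).\tag{10}$$
By (9), if $2ae^\tau\le n$ then $-H\le F_{a,\tau}\le H+1$ on $[-H,H]^n$.

*Step 3: a stable stage.* Let $Q:=\lceil(r+1)(2H+1)/\delta\rceil=O(\log^4k)$. For $0\le l\le Q$ put
$$a_l:=(2N+1)^l\lceil n^{0.6}\rceil,\qquad\tau_l:=H+l.$$
If the constant in the theorem is large, then $(2N+1)^Qe^{H+Q}\le n^{0.1}$. Hence $2a_Qe^{\tau_Q}\le4n^{0.7}\le n$.

For $-m-1\le s\le m$, let $f_s^l$ be the least median of $F_{a_l,\tau_l}(\mathbf V_s)$. Each of these $r+1$ sequences is nondecreasing in $l$ and lies in $[-H,H+1]$. So for some $l<Q$,
$$f_s^{l+1}\le f_s^l+\delta\quad\text{for all }s.\tag{11}$$
Fix this $l$, and write $a:=a_l$, $\tau:=\tau_l$ and $f_s:=f_s^l$.

*Step 4: an influential sector.* We have $\mathbf V_m=\mathbf V_{-m-1}+\varepsilon\mathbf 1$ and $\tau_{l+1}\ge\tau+\varepsilon$. Hence $f_m^{l+1}\ge f_{-m-1}+\varepsilon$. By (11), $f_m-f_{-m-1}\ge\varepsilon-\delta\ge4r\delta$. We can therefore fix a sector $s$ with
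$$f_s-f_{s-1}\ge4\delta.$$
Put $p:=p_s$ and $\lambda:=f_s-\delta$. Call $u\in\mathcal G$ *high* if $K_p(u)\ge2\varepsilon$, and *low* if $K_p(u)\le-2\varepsilon$.

*Step 5: one realisation for all $u$.* By (4) and (10), each of the events
$$F_{2a,\tau}(\mathbf V_s)\ge f_s,\qquad F_{2Na,\tau}(\mathbf V_{s-1})\le f_{s-1}^{l+1}$$
has probability at least $1-2e^{-n^{0.2}}$. Stochastic order passes to nondecreasing functions of independent coordinates. So by Lemma 6 and (11), each of the following holds with at least that probability:
$$F_{2a,\tau}(\mathbf V_{s,u})\ge\lambda\quad(u\text{ high}),\qquad F_{2Na,\tau}(\mathbf V_{s,u})\le f_{s-1}+2\delta<\lambda\quad(u\text{ low}).\tag{12}$$
Each set $\{i:\sigma_i=s,J_i=j\}$ has expected size at least $2n^{0.9}$. By Chebyshev's inequality and a union bound, some realisation satisfies all of (12) and has at least $n^{0.9}$ elements in each of these $k$ sets. Fix it.

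For each high $u$, choose a set of at most $2a$ classes witnessing (12). Let $U$ be the union of these sets, so that $|U|\le2Na<n^{0.9}$. Then $F(\mathbf V_{s,u}^{U,\tau})\ge\lambda$ for high $u$, by monotonicity. For low $u$, (12) gives $F(\mathbf V_{s,u}^{U,\tau})<\lambda$.

Take the nonempty blocks $B_j:=\{i\notin U:\sigma_i=s,\ J_i=j\}$ with slopes $e^{W_i-\lambda}$. The other coordinates of $\exp(\mathbf V_{s,u}^{U,\tau}-\lambda\mathbf 1)$ do not depend on $u$, and they form the anchor. The resulting scaled section $S'$ contains $e^u$ for every high $u$ and for no low $u$.

*Step 6: conclusion.* Suppose $\max t/\min t\le1/\varepsilon$. If $M_p(t)=e^{3\varepsilon}$, rounding $\log t$ down to $\mathcal G$ gives a high point, so $t\in S'$. If $M_p(t)=e^{-3\varepsilon}$, rounding up gives a low point, so $t\notin S'$. If $p\le1$ we are done.

If $p>1$, we show that the exponent 1 works. The first implication in (5) holds because $M_1\le M_p$. For the second, let $t\in S'$, so that $M_p(t)>e^{-3\varepsilon}$. Then all cyclic shifts of $e^{6\varepsilon}t$ lie in $S'$. By convexity so does their average $e^{6\varepsilon}M_1(t)\mathbf 1$. Hence $M_1(t)>e^{-9\varepsilon}$. ■

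**Proof (Theorem 7)** Comparing two vertices shows that $\mu\le1/2$. So taking $C$ large forces $n$ to be large.

*Step 1: the minimiser in (1).* By strong properness, $\underline L(\pi)+\mu\|\pi\|_2^2$ is the minimum over $\pi'$ of the affine functions $\langle\pi,\ell(\pi')+2\mu\pi'\rangle-\mu\|\pi'\|_2^2$. It is therefore concave on $\Delta^n$. So (1) has a unique minimiser $\pi(x)=\nabla\Phi(x)$, and
$$2\mu\|\pi(x)-\pi(x')\|_2^2\le\langle\pi(x)-\pi(x'),x'-x\rangle.$$
Consequently
$$\|\pi(x)-\pi(x')\|_2\le\frac{\|x-x'\|_2}{2\mu},\qquad\|\pi(x)-\pi(x')\|_2^2\le\frac{\|x-x'\|_\infty}{\mu}.\tag{13}$$
Since $\ell$ is $[0,1]$-valued, moving mass $\theta$ between two classes changes $\underline L$ by at most $\theta$. Hence
$$x_i>\min x+1\ \Rightarrow\ \pi_i(x)=0.\tag{14}$$

*Step 2: random offsets.* Let the $E_i$ be standard exponential and the $J_i$ uniform on $[k]$, all independent. Put $B_j:=\{i:J_i=j\}$ and $R:=\lceil1/\varepsilon\rceil$. For $t\in\mathbb R^k$ define
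$$y_i(t):=t_{J_i}-E_i,\qquad\pi^t:=\pi(y(t)/\kappa),\qquad\Psi(t):=\kappa\Phi(y(t)/\kappa).$$
Then $\Psi$ is concave and $\partial_j\Psi(t)=\pi^t(B_j)$.

*Step 3: the minimiser is spread out.* Regard $\pi^0_i$ as a function $\varphi$ of $E_i$, with the other variables fixed. By (13) it is $1/(2\mu\kappa)$-Lipschitz. Integration by parts gives
$$\mathbb E\varphi(E_i)^2=\varphi(0)^2+2\mathbb E[\varphi(E_i)\varphi'(E_i)]\le\varphi(0)^2+\frac{\mathbb E\varphi(E_i)}{\mu\kappa}.$$
By (14), $\varphi(0)=0$ unless all the other $E_{i'}$ are at most $\kappa$. That event has probability at most $e^{-(n-1)/\sqrt n}$. Summing over $i$ gives $\mathbb E\|\pi^0\|_2^2\le2/(\mu\kappa)$ for large $n$.

Thus, for large $n$, with probability at least $1/2$ all blocks are nonempty, $\|\pi^0\|_2^2\le8/(\mu\kappa)$, and $\max_iE_i\ge\kappa+2R$. On this event, (13) and (14) show that for every $t\in[-R,R]^k$,
$$\|\pi^t\|_2^2\le v:=\frac{16+2R}{\mu\kappa},\qquad\pi_i^t>0\Rightarrow y_i(t)\le-R.\tag{15}$$

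*Step 4: the labels follow the softmax.* Fix $t\in[-R,R]^k$ and condition on $y(t)$. This determines $\pi^t$, and also whether (15) holds at $t$. The labels $J_i$ remain independent.

The joint density of $(J_i,y_i(t))$ at $(j,y)$ is $k^{-1}e^{y-t_j}1[y\le t_j]$. So whenever $y_i(t)\le-R$, the label $J_i$ has conditional law $\nabla\Lambda(t)=(e^{-t_j}/\sum_{j'}e^{-t_{j'}})_j$.

Put $\alpha:=1/\lceil6R/\varepsilon\rceil$. Applying Hoeffding's inequality to each subset of $[k]$ gives
$$\mathbb P\big(\text{(15) holds at }t\text{ and }\|\nabla\Psi(t)-\nabla\Lambda(t)\|_1>2\alpha\big)\le2^ke^{-2\alpha^2/v}.$$
The grid $(\alpha\mathbb Z)^k\cap[-R,R]^k$ has $(2R/\alpha+1)^k$ points. For $k\le\mu\log n/C$ with $C$ large, the sum of these bounds over the grid is below $1/2$. So some realisation has nonempty blocks and $\|\nabla\Psi-\nabla\Lambda\|_1\le2\alpha$ on the whole grid.

*Step 5: integration.* Let $t,t'$ be grid points with $\|t-t'\|_\infty\le\alpha$. By concavity, $\Psi(t')-\Psi(t)$ lies between $\langle\nabla\Psi(t'),t'-t\rangle$ and $\langle\nabla\Psi(t),t'-t\rangle$. The Taylor remainder of $\Lambda$ over this step is at most $\alpha^2/2$. So the increments of $\Psi$ and $\Lambda$ differ by at most $5\alpha^2/2$.

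Every grid point is at most $R/\alpha$ such steps from $0$, and both functions are 1-Lipschitz for $\|\cdot\|_\infty$. Therefore
$$|\Psi(t)-\Psi(0)-\log k-\Lambda(t)|\le\tfrac52R\alpha+2\alpha<\varepsilon\qquad\text{on }[-R,R]^k.$$
The left side is unchanged by adding a constant to $t$. Taking $c_i:=-(E_i+\Psi(0)+\log k)/\kappa$ gives (6). ■

**Proof (Proposition 9)** By (2), the case $p=1$ follows from that of $p$ close to 1. So assume $p<1$.

Let $\psi(y):=(y^p-1)/p$, read as $\log y$ when $p=0$. Then $\frac1k\sum_j\psi(t_j)=\psi(M_p(t))$. We need only consider $t$ with $M_p(t)=e^{\pm\varepsilon}$ and $\max t/\min t\le1/\varepsilon$. The entries of such $t$ lie in $I:=[\varepsilon/e,e/\varepsilon]$. Put $\alpha:=\frac12\min_\pm|\psi(e^{\pm\varepsilon})|$.

(a) Differentiation in $y$ verifies that
$$\psi(y)=\frac1{\Gamma(1-p)}\int_0^\infty(e^{-\beta}-e^{-\beta y})\beta^{-p-1}d\beta.$$
Choose a Riemann sum $\sum_{a=1}^Aw_a(e^{-\beta_a}-e^{-\beta_ay})$, with positive weights, that is within $\alpha$ of $\psi$ on $I$. Put $Z:=\sum_aw_ae^{-\beta_a}$ and $T_{ja}:=\beta_at_j+\log(kZ/w_a)$. Then
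$$\Big|Z\big(1-e^{-\Lambda(T)}\big)-\psi(M_p(t))\Big|\le\alpha.$$
So $\Lambda(T)$ has the sign of $\log M_p(t)$. It is bounded away from zero, and $\max T-\min T$ is bounded, both uniformly in $k$. For small $\varepsilon'$, composing $t\mapsto T$ with the given section yields the required one.

(b) The case $p=0$ is immediate. For $0<p<1$, $\psi(y)$ is a positive multiple of
$$\int_0^\infty\log\frac{c+y}{c+1}\,c^{p-1}dc.$$
Choose a Riemann sum with rational weights that is within $\alpha$ of $\psi$ on $I$. By repeating nodes, write it as $w\sum_{a=1}^A\log\frac{c_a+y}{c_a+1}$. With $T_{ja}:=(c_a+t_j)/(c_a+1)$ we have $|wA\log M_0(T)-\psi(M_p(t))|\le\alpha$. Conclude as in (a).

Repeating nodes also allows the same $A$ to be used in both cases. ■

**Proof (Theorem 11)** Set
$$\theta:=\frac{2^{-b}}{5n},\qquad T:=2^{b+2}\Big(\frac{2^b}\theta\Big)^b,\qquad I:=\Big\lceil\frac{\log T}\varepsilon\Big\rceil,\qquad A:=\Big\lceil\frac{2+\log(1/\varepsilon)}\varepsilon\Big\rceil.$$
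Call $k$ copies of the values $e^{\varepsilon i}$, $|i|\le I$, the *window*. It has $w:=k(2I+1)$ entries. Since $\log T=O(b^2)$, a large $C$ ensures $3w+3kA\le n$.

Let $h(m)$ be the value of $-\Phi$ at a vector consisting of the window, $m$ zeros, and $+\infty$ elsewhere. Here infinite coordinates receive no mass in (1). By symmetry $h$ is well defined, and it is nondecreasing.

Let $h_0(m)$ be the maximum of $\underline L$ over priors supported on $m$ classes. Then $h_0(m)\le h(m)\le h_0(m+w)$. Averaging two disjoint copies of a maximiser gives $h_0(2m)\ge h_0(m)+2^{-b}$. Therefore $h(2kA+2w)\ge h(kA)+2^{-b}$. So some $m\in[kA,2kA+2w)$ satisfies
$$h(m+1)\ge h(m)+5\theta.\tag{16}$$

Give each block the slopes $e^{\varepsilon i}$, $|i|\le I+A$, and zero offsets. In the anchor, set $m-kA$ coordinates to $0$ and the rest to $T$.

Let $t_j=e^{\varepsilon a_j}$ with integers $|a_j|\le A$. In $x(t)$, block $j$ takes each window value once. It also has $A-a_j$ values below $\theta$, and its remaining values exceed $T$. In total, $x(t)$ consists of the window, $m-\sum_ja_j$ further entries in $[0,\theta]$, and further entries that are at least $T$.

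Replacing the small entries by $0$ changes $\Phi$ by at most $\theta$. For the large entries, note that the window contains the value 1, so $\Phi\le1$. A minimiser in (1) therefore gives the large entries mass at most $2^{b+1}/T$. Moving this mass to a coordinate of value 1 does not increase $\langle\pi,x\rangle$, and changes $\underline L$ by at most $2^b(2^{b+2}/T)^{1/b}=\theta$. Hence
$$\Big|\Phi(x(t))+h\Big(m-\sum_ja_j\Big)\Big|\le2\theta.$$

Now add $h(m)+2\theta$ to every offset. By (16), the resulting section contains such a $t$ exactly when $\sum_ja_j\ge0$. Rounding $\log t$ to $(\varepsilon\mathbb Z)^k$ gives (5) for $p=0$, with $e^{\pm2\varepsilon}$ in place of $e^{\pm\varepsilon}$. This suffices. ■

**Proof (Proposition 12)** Suppose that sections of sets $S^n_p$ satisfy (5) for $S^3_{p'}$ along a sequence $\varepsilon\to0$. Each section is a sublevel set of $\sum_jf_j(t_j)$, where
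$$f_j(y):=\sum_{i\in B_j}(c_i+\beta_iy)^p$$
on the half-line where all the terms $c_i+\beta_iy$ are positive.

Fix $a\in(0,1)$ with $M_{p'}(a,2,2)>1$. For small $\varepsilon$, each half-line contains $(a,\infty)$. There $(-f_j')^{1/(p-1)}$ is positive and concave, being a multiple of a weighted power mean of affine functions with exponent $p-1<0$. Let $h_j$ be this function normalised so that $h_j(1)=1$. On $(a,\infty)^3$ the section is then a superlevel set of
$$G(t):=\sum_jw_j\int_1^{t_j}h_j(y)^{p-1}dy$$
for some $w\in\Delta^3$.

Each $h_j(y)$ lies between $1$ and $(y-a)/(1-a)$. Along a subsequence, therefore, $w$ converges and the $h_j$ converge locally uniformly to positive concave functions. By (5), the limiting $G$ is constant on the surface $M_{p'}=1$ near $\mathbf 1$. On that surface its gradient must be proportional to $(t_j^{p'-1})_j$.

Evaluating at $\mathbf 1$ shows that the $w_j$ are equal. Comparing the first two components at points $(y,1,t_3)$ of the surface then gives
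$$h_1(y)=y^{(p'-1)/(p-1)}$$
for $y$ near 1. The exponent exceeds 1, which contradicts the concavity of $h_1$. ■
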